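# A Short Proof of an Optimal Bound for Online Multiset Submodular Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Multiset Submodular Cover (OMSC), subsets with positive costs arrive one at a time. Copies of a subset can be taken only when it arrives, and they may later be dismissed for good. Coverage is monotone and submodular, and the objective is the cost of the copies held plus a penalty for missing coverage. Let $\rho_{\max}\ge 1$ be the largest ratio between the penalty that one copy can save and its cost. Halldórsson and Rawitz gave an $O(\log(\rho_{\max})\sqrt{\rho_{\max}})$-competitive algorithm that uses dismissals and does not know $\rho_{\max}$ in advance, and asked whether the logarithm is needed. We give a short, self-contained proof of their theorem with the better ratio $3\sqrt{\rho_{\max}}$. The algorithm is deterministic and applies both when a subset may be taken only once and when it may be taken repeatedly. Its analysis consists of one submodularity inequality, used twice, and a geometric series. By a known lower bound, the ratio is optimal up to a constant factor.

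**Keywords** Competitive analysis · Submodular cover · Online covering with penalties · Dismissals

## 1 Introduction

We consider the Online Multiset Submodular Cover problem (OMSC) of Halldórsson and Rawitz [6]. An instance has elements $u_1,\dots,u_n$, where $u_j$ comes with a *requirement* $b_j$ and a *penalty* $p_j\ge 0$ per uncovered unit. It also has subsets $S_1,\dots,S_m$, where each copy of $S_i$ has *cost* $c_i>0$. A multicollection $\mathcal C$ of subsets covers $f_j(\mathcal C)\in[0,b_j]$ units of $u_j$. Each function $f_j$ is nondecreasing and submodular, with $f_j(\emptyset)=0$. If $\mathcal C$ contains $x_i$ copies of $S_i$, then

$$
\mathrm{COST}(\mathcal C)\triangleq\sum_i c_ix_i+\sum_j p_j\bigl(b_j-f_j(\mathcal C)\bigr).
$$

The *constrained* variant requires $x_i\le 1$, while the *unconstrained* variant allows any $x_i\in\mathbb N$.

The elements are known from the start, the subsets arrive online, and the functions $f_j$ can be evaluated on subsets that have already arrived. The arrival of $S_i$ is the only opportunity to take copies of it. A copy may later be *dismissed*, after which it is neither paid for nor available. An algorithm is *$\alpha$-competitive* if the solution it holds at the end costs at most $\alpha$ times the offline optimum, OPT. One may think of assembling a team: candidates are interviewed in turn, those who are turned away or let go do not return, and any work left over is outsourced.

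The relevant parameter is $\rho_{\max}$, the largest ratio between the penalty saved by a single copy of a subset and its cost. Fraigniaud et al. [4] introduced the special case in which coverage adds up until the requirement is met. They proved a lower bound of $\Omega(\sqrt{\rho_{\max}})$, which holds even for randomized algorithms that know $\rho_{\max}$ and may dismiss. They matched it when $\rho_{\max}$ is known, and showed that without this knowledge a ratio of $o(\rho_{\max})$ requires dismissals.

Halldórsson and Rawitz extended the upper bound to OMSC. Their main result [6, Theorems 4 and 5] is a deterministic $O(\log(\rho_{\max})\sqrt{\rho_{\max}})$-competitive algorithm, for both variants, that uses dismissals and has no prior knowledge of $\rho_{\max}$. They left open whether $O(\sqrt{\rho_{\max}})$ is attainable in this setting, even in the special case of [4].

### 1.1 Our Contribution

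We give a simpler proof of the main result of [6], under the same assumptions and with ratio $3\sqrt{\rho_{\max}}$. This also answers the open question. We know of no earlier answer, and of no earlier proof of the main result other than the one in [6].

The proof in [6] runs one threshold algorithm for each guess of $\rho_{\max}$ and compares every run with the optimum. This takes a parameterized cost bound, a coordinatewise comparison of multiplicities and penalties, a lemma that justifies starting runs late, and an auxiliary instance with truncated requirements. Each of the logarithmically many runs is then charged $O(\sqrt{\rho_{\max}})\cdot\mathrm{OPT}$.

We need none of these steps, because we compare costs with the *initial penalty* $P=\sum_j p_jb_j$. Copies that were accepted for saving more than $t$ times their cost can cost at most $P/t$ in total. Over the thresholds $t=1,2,4,\dots$ these bounds form a geometric series, so the lowest threshold in use pays for all the others. The optimum enters through a single lemma, which bounds both $P$ and the final penalty.

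### 1.2 Related Work

The closest work is [6], from which we take the plan of the algorithm: use geometrically spaced thresholds, and abandon those that fall below the square root of the largest ratio seen so far. The threshold test goes back to [4]. The telescoping bound on the cost of a single threshold also appears in [6], at the start of the proof of their Lemma 1. That bound decays geometrically for their runs too, so the logarithm in [6] comes from the accounting.

Summing such bounds is a known idea in streaming algorithms. Emek and Rosén [3] assign power-of-two effectiveness levels to the elements of a weighted set cover instance. They bound the uncovered weight below a given level, and bound the cost above it by a geometric series (Lemmas 2.8 and 2.9 and Corollary 2.10 in their full version). Our two estimates are analogues of theirs for submodular coverage, with levels attached to copies of subsets. For submodular maximization under a cardinality constraint, Badanidiyuru et al. [2] maintain a moving window of thresholds, and Kazemi et al. [7] remove a logarithmic factor from its memory bound by a geometric series. The inequality behind our Lemma 1 is standard; see Nemhauser, Wolsey and Fisher [8].

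Offline submodular cover was studied by Wolsey [9]. In the online covering problems of Alon et al. [1] and of Gupta and Levin [5], the subsets are known and the demands arrive, which is the reverse of the present model.

### 1.3 Paper Organization

Section 2 fixes notation. Section 3 contains the algorithm and its complete analysis, which uses no result from the cited papers. Section 4 concludes.

## 2 Preliminaries

As in [6], copies of a subset are regarded as distinct but interchangeable objects, and submodularity refers to sets of these objects. We call them *items*. We write $c(e)$ for the cost of an item $e$, and $c(A)=\sum_{e\in A}c(e)$. Define

$$
P\triangleq\sum_j p_jb_j,\qquad F(A)\triangleq\sum_j p_jf_j(A),\qquad F(e\mid A)\triangleq F(A\cup\{e\})-F(A).
$$

Thus $F(A)$ is the penalty saved by $A$, and

$$
\mathrm{COST}(A)=c(A)+\bigl(P-F(A)\bigr).
$$

We have $F(\emptyset)=0$ and $0\le F\le P$. As a nonnegative combination of the $f_j$, the function $F$ is nondecreasing and submodular, so

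$$
F(e\mid B)\le F(e\mid A)\qquad\text{whenever } A\subseteq B. \tag{1}
$$

Both variants of OMSC can be viewed as a finite sequence of items, each of which is taken or rejected on arrival. In the constrained variant, $S_i$ is a single item. In the unconstrained variant, when $S_i$ arrives we process $\lfloor P/c_i\rfloor+1$ copies of it in succession. This does not change OPT, since a solution with more copies costs more than the empty solution, whose cost is $P$.

Let $E$ be the set of all items, and let

$$
\rho_{\max}\triangleq\max\Bigl\{1,\ \max_{e\in E}\frac{F(\{e\})}{c(e)}\Bigr\}.
$$

Including 1 in the maximum matters only when no subset can save as much as it costs, a trivial case that is set aside in [6].

## 3 A Square-Root Ratio Without Knowing $\rho_{\max}$

Algorithm BINS has an initially empty *bin* $B_t$ for each $t\in\{1,2,4,\dots\}$. It also keeps a value $\bar\rho$, initially 1, which is the value of $\rho_{\max}$ for the items seen so far. Bin $B_t$ is *open* as long as $t\ge\sqrt{\bar\rho}$, and the current solution is the union of the open bins. An item $e$ *fits* $B_t$ if

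$$
F(e\mid B_t)>t\cdot c(e). \tag{2}
$$

---

**Algorithm 1:** BINS

Upon arrival of an item $e$:

1. Set $\bar\rho\leftarrow\max\{\bar\rho,\,F(\{e\})/c(e)\}$, and dismiss the items of every bin that is no longer open.
2. If $e$ fits some open bin, add it to the highest open bin that it fits. Otherwise, reject it.

---

By (1) we have $F(e\mid B_t)\le F(\{e\})\le\bar\rho\,c(e)$, so $e$ fits no bin with $t\ge\bar\rho$. Hence Step 2 is well defined and tests only finitely many bins. Since $\bar\rho$ never decreases, a closed bin never reopens, and a dismissed item never returns.

The following lemma says that if no item is very profitable to add to a solution, then that solution pays little penalty.

**Lemma 1** *Let $t\ge1$ and $A\subseteq E$, and suppose that $F(e\mid A)\le t\cdot c(e)$ for every $e\in E\setminus A$. Then $P-F(A)\le t\cdot\mathrm{OPT}$.*

**Proof** Let $\mathcal C^*$ be an optimal solution. Add the items of $\mathcal C^*\setminus A$ to $A$ one at a time. Monotonicity and (1) give

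$$
F(\mathcal C^*)\le F(A\cup\mathcal C^*)\le F(A)+\sum_{e\in\mathcal C^*\setminus A}F(e\mid A)\le F(A)+t\cdot c(\mathcal C^*).
$$

Hence $P-F(A)\le t\cdot c(\mathcal C^*)+\bigl(P-F(\mathcal C^*)\bigr)\le t\cdot\mathrm{OPT}$, where the last step uses $t\ge1$ and $P-F(\mathcal C^*)\ge0$. ∎

**Theorem 1** *Algorithm BINS, which uses dismissals and no prior knowledge of $\rho_{\max}$, is $3\sqrt{\rho_{\max}}$-competitive for both constrained and unconstrained OMSC.*

**Proof** Write $\rho=\rho_{\max}$, and let $\tau$ be the power of 2 with $\sqrt\rho\le\tau<2\sqrt\rho$. The bins $B_t$ with $t\ge\tau$ are open throughout, and the final solution $\mathcal C$ is their union.

*Cost of the items.* Summing (2) over the insertions into $B_t$ gives $t\cdot c(B_t)\le F(B_t)\le P$. Lemma 1, with $A=\emptyset$ and $t=\rho$, gives $P\le\rho\cdot\mathrm{OPT}$. Therefore

$$
c(\mathcal C)\le\frac P\tau+\frac P{2\tau}+\frac P{4\tau}+\cdots=\frac{2P}{\tau}\le\frac{2\rho}{\tau}\cdot\mathrm{OPT}.
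$$

*Penalty.* An item $e\notin\mathcal C$ was either rejected or placed in a bin below $B_\tau$. In both cases it did not fit $B_\tau$ when it arrived. The contents of $B_\tau$ at that time belong to $\mathcal C$, so $F(e\mid\mathcal C)\le\tau\cdot c(e)$ by (1). Lemma 1, with $A=\mathcal C$ and $t=\tau$, gives

$$
P-F(\mathcal C)\le\tau\cdot\mathrm{OPT}.
$$

Adding the two bounds, we obtain

$$
\mathrm{COST}(\mathcal C)\le\Bigl(\frac{2\rho}{\tau}+\tau\Bigr)\mathrm{OPT}\le3\sqrt\rho\cdot\mathrm{OPT},
$$

where the last inequality is equivalent to $(\tau-\sqrt\rho)(2\sqrt\rho-\tau)\ge0$. ∎

Every prefix of the input is itself an instance, so the guarantee holds after each arrival.

**Remark (running time).** Each item is tested against $O(\log(2\rho_{\max}))$ bins. In the unconstrained variant, the copies of $S_i$ need not be handled one by one. If a copy fits no open bin of index $t$ or higher, then those bins stay unchanged, and the next copy fits none of them either. The copies therefore fill the bins from the top down. Within a bin, their successive gains are nonincreasing by (1), so the number that enter it can be found by binary search. Thus $O\bigl(\log(2\rho_{\max})\log(2+P/c_i)\bigr)$ evaluations of $F$ suffice for $S_i$.

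## 4 Conclusion

Theorem 1 and the lower bound of [4] show that the best competitive ratio for OMSC with dismissals is $\Theta(\sqrt{\rho_{\max}})$, whether or not $\rho_{\max}$ is known and whether or not randomization is allowed. The best constant remains undetermined. In particular, we do not know whether the ratio $2\sqrt{\rho_{\max}}$, obtained in [6] when $\rho_{\max}$ is known, can be reached without that knowledge.
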